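# Outlier Thresholds for Hypergraph Matching of Every Order under Smooth Deformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypergraph matching compares $r$-tuples of points, in the expectation that a larger order $r$ gives more robustness. We quantify this gain for $n$ uniformly random points in dimension $d\ge2$, moved by an unknown bi-Lipschitz deformation of Hölder smoothness $s>1$ and hidden among about $n^\gamma$ uniform outliers, $\gamma>1$. We consider normalized nonnegative scores whose entries depend on the target set only through the $r$ points being compared. Each order has a threshold $\gamma_r$. Below it, some score separates the true matching from inaccurate ones by a constant margin, and above it none does. We compute $\gamma_r$ exactly when $s\le2$ or $r\le3$. In the plane with $s=2$, orders two, three and four have exponents $1$, $5/3$ and $2$. For every $s$, the statistical limit $\gamma=s$ is reached if and only if $r>\binom{d+\lceil s\rceil-1}{d}$, and $\gamma_r$ is of order $\min\{s,r^{1/d}\}$ for fixed $d$. Finally, for $\gamma<s$ and a suitable tensor of order $O(1/(s-\gamma))$, one sweep of multilinear block coordinate ascent recovers almost all correspondences with high probability.

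## 1 Introduction

Finding correspondences between two point sets is a basic task of computer vision. Second-order methods compare pairs of points, while higher-order methods compare triangles or larger tuples. Nguyen, Tudisco, Gautier and Hein [1] gave efficient block coordinate ascent algorithms for third-order scores. Their experiments show a high tolerance to outliers, scaling and deformation. They also observe that a better score need not mean a more accurate matching, and they propose orders beyond four as future work.

Since the affinity tensor grows exponentially with its order, one would like to know what a given order can achieve. We study this question when the first set consists of $n$ random points and the second contains their images under an unknown $C^s$ deformation, among $n^\gamma$ points in total. We ask for which $\gamma$ some score of order $r$, normalized to $[0,1]$, distinguishes the true matching from inaccurate ones by a constant margin. For $s=2$ the critical values of $\gamma$ are as follows.

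| Order $r$ | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|
| Plane | $1$ | $5/3$ | $2$ | $2$ |
| Space | $1$ | $8/5$ | $19/10$ | $2$ |

Thus each additional order gains a polynomial factor, until the limit $n^s$ for arbitrary methods is reached. The negative results hold for every affinity function in the sense of Section 2, whether designed or learned.

The main idea is to turn the matching problem into an approximation problem. We prove that the outlier tolerance of order $r$ is determined by how well a smooth function can be predicted at one point from the *best* $r-1$ of $n$ random samples. For small $r$ these are not the nearest neighbors. They lie at different distances and almost in a common affine subspace with the point, which produces the fractional exponents above.

For arbitrary smoothness we determine the smallest order that reaches the statistical limit. We also prove a recovery guarantee for multilinear block coordinate ascent at sufficiently high order. The proofs are collected in the appendix.

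### 1.1 Related Work

Algorithms for hypergraph matching include marginalization [3], tensor power iteration [4], penalty methods [5] and multilinear ascent [1], [2]. Their guarantees concern the optimization of a given score. Non-rigid registration methods such as [6] estimate the deformation explicitly. We are not aware of earlier results that give the outlier tolerance as a function of the order.

Statistical limits of matching are known for noisy copies of a point set [7], also with outliers [8], and under unknown orthogonal transformations [9]. The distortion needed to match two independent samples is studied in [10].

The closest statistical work is the connect-the-dots problem [11]. The graph of a $C^s$ map $[0,1]^d\to[0,1]^d$ of bounded norm can pass through about $N^{1/(1+s)}$ of $N$ independent uniform points [12, Theorem 3.1]. Treating the $n^{1+\gamma}$ candidate correspondences as such points predicts the limit $\gamma=s$. We use this limit as a benchmark. Our contribution is the dependence on the order.

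For a fixed stencil that is scaled down, the convergence rate is governed by polynomial exactness [13]. Approximation from all points of a random sample is treated in [14]. Here the number of nodes is fixed, and their shape may degenerate as $n$ grows. Finiteness principles for Whitney's problem [15] ask a related worst-case question about testing smoothness on small subsets. In our proofs, decoding from a random subset is in the spirit of Katz and Trevisan [16], and one rank argument adapts the classical bound on the size of cubature formulas [17].

### 1.2 Notation

Fix $d\ge2$, $s>1$ and $L\ge2$, and put
$$\Omega=[0,1]^d,\qquad \ell=\lceil s\rceil-1,\qquad D=\binom{d+\ell}{d},\qquad h=n^{-1/d}.$$
For $f:\Omega\to\mathbb R$, the norm $\|f\|$ is the maximum of the sup norms of its derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder constants of its derivatives of order $\ell$. Positive constants $c,C$ may change from line to line and depend on fixed parameters, but not on $n$ or the deformation. "With high probability" (w.h.p.) means with probability tending to one, uniformly in the deformation.

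## 2 Hypergraph Matching Formulation

Let $\Phi$ be the set of maps $\varphi:\Omega\to\mathbb R^d$ whose coordinates have norm at most $L$ and which satisfy $|\varphi(x)-\varphi(y)|\ge|x-y|/L$.

The set $P=\{p_1,\dots,p_n\}$ consists of independent uniform points of $\Omega$. The set $Q=\{q_1,\dots,q_m\}$ has $m=\lceil n^\gamma\rceil$ points, where $\gamma>1$. For $i\le n$ we have $q_i=\varphi(p_i)$, with $\varphi\in\Phi$ unknown. The other $q_j$ are independent uniform outliers in $[-L,L]^d$. The labels of $Q$ are hidden.

A matching is an injection $\pi:[n]\to[m]$, identified with its assignment matrix, and $M$ is the set of all matchings. The true matching is $\pi^*(i)=i$. The accuracy $\operatorname{acc}(\pi)$ is the fraction of $i$ with $\pi(i)=i$.

An *affinity of order $r$* consists of a probability distribution $(w_T)$ on tuples $T=(i_1,\dots,i_r)$ of distinct indices in $[n]$, and measurable functions $K_T:(\mathbb R^d)^r\to[0,1]$. Both may depend on $n$, $m$ and all of $P$. The affinity tensor and the score are
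$$\mathcal F_{(i_1,j_1),\dots,(i_r,j_r)}=w_TK_T(q_{j_1},\dots,q_{j_r}),\qquad S(\pi)=\sum_Tw_TK_T(q_{\pi(i_1)},\dots,q_{\pi(i_r)}).$$
This covers comparisons of distances, angles and affine coordinates, as well as terms of lower order. An entry sees only $r$ points of $Q$. Without a restriction of this kind, one could compute the matching first and write it into a first-order tensor.

We say that order $r$ *separates at exponent $\gamma$* if there are $\delta>0$ and affinities of order $r$, one for each $n$, such that w.h.p.
$$S(\pi)\le S(\pi^*)-\delta\qquad\text{for all }\pi\in M\text{ with }\operatorname{acc}(\pi)\le\delta.$$
The *outlier exponent* is
$$\gamma_r=\sup\big(\{1\}\cup\{\gamma>1:\text{order }r\text{ separates at exponent }\gamma\}\big).$$

Requiring a margin makes the score informative for solvers that only come close to the maximum. Our negative results do not exclude that an exact maximizer is accurate while winning by a vanishing margin.

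## 3 Mathematical Foundations for the Choice of the Order

For $x\in\Omega$ and a finite set $A\subset\Omega$, define the prediction error
$$e(x;A)=\sup_{\|f\|\le1,\ f|_A=0}f(x)=\min_{\lambda\in\mathbb R^A}\ \sup_{\|f\|\le1}\Big|f(x)-\sum_{p\in A}\lambda_pf(p)\Big|.\tag{1}$$
The two expressions agree by the Hahn–Banach theorem. We call $(A,\lambda)$ a *stencil* for $x$.

Let $e_t(x;P)$ be the minimum of $e(x;A)$ over $A\subset P$ with $|A|\le t$. For $x$ uniform in $\Omega$ and independent of $P$, put
$$E_t=\sup\{E:\ e_t(x;P)\le h^E\text{ w.h.p.}\}.$$
The first theorem identifies this exponent with the outlier exponent.

**Theorem 3.1.** *For every $r\ge2$ we have $\gamma_r=E_{r-1}$. More precisely:*

1. *If $1<\gamma<E_{r-1}$, there are affinities of order $r$ for which w.h.p. $S(\pi^*)=1-o(1)$ and*
$$S(\pi)\le\operatorname{acc}(\pi)+o(1)\qquad\text{for all }\pi\in M.$$
2. *If $\gamma>E_{r-1}$, the following holds along an infinite sequence of $n$. For every affinity of order $r$ there are $\varphi\in\Phi$ and a random matching $\pi'$ with*
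$$\mathbb E\operatorname{acc}(\pi')=o(1),\qquad \mathbb E\,S(\pi')\ge\mathbb E\,S(\pi^*)-n^{-c}.$$

Below the threshold, a high score therefore certifies high accuracy. Above it, an almost entirely wrong matching scores essentially as well as the truth. The next theorem evaluates the threshold.

**Theorem 3.2.** *Let $2\le r\le d+1$, and suppose that $s\le2$ or $r\le3$. With $\alpha=\min\{s,2\}-1$,*
$$\gamma_r=1+\alpha-\alpha\prod_{j=1}^{r-2}\frac{(d-j)\alpha}{(d-j)\alpha+d}.\tag{2}$$

In particular, $\gamma_2=1$ for all $s$, and $\gamma_3=1+d/(2d-1)$ for all $s\ge2$. Third-order scores gain nothing from smoothness beyond $s=2$.

**Theorem 3.3.** *For all $s>1$ and $r\ge2$:*

1. *$\gamma_r\le s$, with equality if and only if $r\ge D+1$.*
2. *$\min\{s,\lfloor(r-1)^{1/d}\rfloor\}\le\gamma_r\le66\,d^3r^{1/d}$.*

For $s\le2$ we have $D=d+1$, so Theorems 3.2 and 3.3 determine every $\gamma_r$. In the plane, the critical orders for $s=2,3,4$ are $4,7,11$. No other method improves on the exponent attained at the critical order.

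**Proposition 3.4.** *If $\gamma>s$, every estimator $\hat\pi$ based on $P$ and the unlabeled set $Q$ satisfies $\inf_{\varphi\in\Phi}\mathbb E\operatorname{acc}(\hat\pi)\to0$.*

**Discussion.** The proof of Theorem 3.2 shows which hyperedges to use. In the plane with $s\ge2$, the exponent $5/3$ is attained by thin triangles. Up to logarithms, they have sides $n^{-1/2}$ and $n^{-1/3}$ enclosing an angle $n^{-1/3}$. The near neighbor supplies the value of the deformation, and the far one supplies the single directional derivative needed to correct it. A geometric choice of hyperedges is essential, as the next result shows.

**Proposition 3.5.** *If the weights $w_T$ are independent of the data, as with uniformly sampled tuples, then no affinity of any fixed order separates at any $\gamma>1$.*

### 3.1 Tensor Block Coordinate Ascent of Higher Order

Partition $\Omega$ into cubical cells of side $H=1/\lceil(n/\log n)^{1/d}\rceil$. Split the points of $P$ in each cell into groups of $r$ in the order of their indices, leaving fewer than $r$ over. Let $g$ be the total number of groups. Put $\tau=C_1H^s$, where $C_1=C_1(d,s,L)$ is sufficiently large.

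An injective assignment of a group to $Q$ is *accepted* if there is a polynomial map $\psi$ of degree at most $\ell$, with coefficients bounded by $C_1$, such that $|q_j-\psi(p_i)|_\infty\le\tau$ for all its pairs $(i,j)$. Give every ordering of the $r$ pairs of an accepted assignment the tensor entry $1/(r!\,g)$, and set all other entries to zero. This is an affinity of order $r$. Let $F$ be its symmetric multilinear form.

The following is the basic iteration of [1], [2], at order $r$ and without convexification.

**Algorithm 1.**

1. Set $\mathbf x^1=\dots=\mathbf x^r=\mathbf 1$.
2. For $b=1,\dots,r$, replace $\mathbf x^b$ by a maximizer over $\mathbf x\in M$ of $F(\mathbf x^1,\dots,\mathbf x^{b-1},\mathbf x,\mathbf x^{b+1},\dots,\mathbf x^r)$.
3. Repeat step 2 as often as desired.

**Theorem 3.6.** *Let $1<\gamma<s$. There is an order $r\le C(d,s,L)/(s-\gamma)$ such that w.h.p. every block of Algorithm 1 has accuracy $1-o(1)$ after the first sweep and at all later steps.*

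**Remark 3.7.** The positive results tolerate noise. Suppose that each $q_i$, $i\le n$, is displaced arbitrarily by at most $n^{-\eta}m^{-1/d}$, for a fixed $\eta>0$. This is slightly less than the spacing of the outliers. Then the lower bounds on $\gamma_r$ in Theorems 3.2 and 3.3 remain valid. So does Theorem 3.6, with a larger $\tau$ and an order that also depends on $\eta$.

## 4 Computational Analysis

The affinities in Theorem 3.1 use at most $n$ tuples of $P$. The tensor of Section 3.1 is obtained from at most $nm^r$ linear feasibility problems of constant size, and one sweep solves $r$ linear assignment problems. For fixed $\gamma<s$, Theorem 3.6 thus needs polynomially many arithmetic operations. The degree of this polynomial is large, and we make no claim of practical efficiency.

## 5 Conclusion and Outlook

In the random deformation model, the outlier exponent of order $r$ equals the exponent of prediction from $r-1$ samples. This yields a strict hierarchy of orders for $s\le2$, the exact third-order exponent for every $s$, and the smallest order that is statistically optimal.

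Two questions remain. For $s>2$ and $4\le r\le D$ we have bounds on $\gamma_r$ but no closed formula. We also do not know whether block coordinate ascent from the all-ones vector can approach the exponent $s$ at the fixed order $D+1$.

## References

[1] Q. Nguyen, F. Tudisco, A. Gautier, M. Hein. An efficient multilinear optimization framework for hypergraph matching. arXiv:1511.02667.

[2] Q. Nguyen, A. Gautier, M. Hein. A flexible tensor block coordinate ascent scheme for hypergraph matching. *CVPR*, 2015.

[3] R. Zass, A. Shashua. Probabilistic graph and hypergraph matching. *CVPR*, 2008.

[4] O. Duchenne, F. Bach, I. Kweon, J. Ponce. A tensor-based algorithm for high-order graph matching. *PAMI* 33, 2011.

[5] C. Cui, Q. Li, L. Qi, H. Yan. A quadratic penalty method for hypergraph matching. arXiv:1704.04581.

[6] A. Myronenko, X. Song. Point set registration: coherent point drift. *PAMI* 32, 2010.

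[7] D. Kunisky, J. Niles-Weed. Strong recovery of geometric planted matchings. *SODA*, 2022.

[8] T. Galstyan, A. Minasyan, A. Dalalyan. Optimal detection of the feature matching map in presence of noise and outliers. *Electron. J. Stat.* 16, 2022.

[9] H. Wang, Y. Wu, J. Xu, I. Yolou. Random graph matching in geometric models: the case of complete graphs. *COLT*, 2022.

[10] I. Benjamini, M. Braverman, E. Tzalik, G. Zakharov. Matching random point sets with minimum distortion. arXiv:2611.06845.

[11] E. Arias-Castro, D. Donoho, X. Huo, C. Tovey. Connect the dots: how many random points can a regular curve pass through? *Adv. Appl. Probab.* 37, 2005.

[12] E. Arias-Castro, B. Efros, O. Levi. Networks of polynomial pieces with application to the analysis of point clouds and images. arXiv:0709.0258.

[13] O. Davydov, R. Schaback. Optimal stencils in Sobolev spaces. arXiv:1611.04750.

[14] D. Krieg, M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. arXiv:2009.11275.

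[15] C. Fefferman. A sharp form of Whitney's extension theorem. *Ann. of Math.* 161, 2005.

[16] J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.

[17] A. H. Stroud. *Approximate Calculation of Multiple Integrals.* Prentice-Hall, 1971.

[18] Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 1973.

## Appendix

Throughout, $t=r-1$, and $\omega$ is a smooth function supported in the open unit ball with $\omega(0)=1$. We use three standard facts.

* **Taylor's theorem.** If $\|f\|\le1$ and $|\beta|\le\ell$, the $\beta$-th derivatives of $f$ and of its degree-$\ell$ Taylor polynomial at $x$ differ at $y$ by at most $C|y-x|^{s-|\beta|}$.
* **Scaling.** If the derivatives of $G$ of orders $0,\dots,\ell+1$ are $O(1)$ and $0<a\le\sqrt d$, then $a^sG((\cdot-x)/a)$ has norm $O(1)$.
* **Remez inequality** [18]. Let $f$ be a polynomial of degree at most $k$ with coefficient vector of length one. In a fixed convex body, the set $\{|f|\le\tau\}$ has volume at most $C\tau^{1/k}$.

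The distance from a uniform $x$ to $P$ lies w.h.p. between $h/\log n$ and $h\log n$. The nearest-neighbor stencil gives $E_t\ge1$, and a scaled copy of $\omega$ in (1) gives $E_t\le s$.

### A.1 Two Lemmas

Call a pair $(i,j)\in[n]\times[m]$ *wrong* if $i\ne j$.

**Lemma A.1.** *Fix $U\subset[m]$. Let a set $A\subset\Omega$ of volume at most $a$ and a map $\psi:A\to\mathbb R^d$ depend measurably on the points with labels in $U$. The probability that some matching contains $3u$ wrong pairs $(i,j)$ with*
$$i,j\notin U,\qquad p_i\in A,\qquad |q_j-\psi(p_i)|\le\tau$$
*is at most $(Cnma\tau^d/u)^u$.*

*Proof.* A pair of a matching shares a label with at most two others. So $u$ of the $3u$ pairs have disjoint labels. There are at most $(nm)^u/u!$ choices for them.

Given the points with labels in $U$, the conditions on these $u$ pairs are independent. Each has probability at most $Ca\tau^d$, because $q_j$ falls in a given ball of radius $\tau$ with probability at most $C\tau^d$. For $j\le n$ this holds since the preimage of the ball has diameter at most $2L\tau$. ∎

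**Lemma A.2.** *If $E>E_t$, then $\mathbb P(e_t(x;P)>h^E)\to1$ along an infinite sequence of $n$.*

*Proof.* Choose $E_t<E'<E$. For infinitely many $n$ we have $\mathbb P(e_t(x;P)>h^{E'})\ge c$.

For $x$ at distance more than $1/\log n$ from $\partial\Omega$, define $e_t'$ like $e_t$, but admit in the first expression of (1) only functions supported in $B(x,1/\log n)$. Multiplication by a cutoff shows that
$$e_t'\le e_t\le C(\log n)^{\ell+1}e_t'.$$
For any sample size, the law of $e'_t$ is the same for all these $x$. Hence $e_t'(x;P)>\tau:=h^{E'}/(C(\log n)^{\ell+1})$ with probability at least $c/2$ for each of them.

The set $P$ contains $\lfloor\log n\rfloor$ independent samples of size $k=\lfloor n/\log n\rfloor$, and this event forces $e_t'>\tau$ for each of them. For one such sample, $e_t'>\tau$ therefore has probability at least $(c/2)^{1/\lfloor\log n\rfloor}\to1$. Since $\tau\ge k^{-E/d}$ for large $n$, these sizes $k$ form the required sequence. ∎

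### A.2 Proof of Theorem 3.1

**Part 1.** Choose $E<E_t$ and $0<\eta<1$ with $(1-\eta)E>\gamma$. Put $N=\lceil n^{1-\eta}\rceil$ and $\varepsilon=N^{-E/d}$, so that $m\varepsilon^d\le n^{-c}$.

Let $A$ be the set of $x$ with $e_t(x;\{p_1,\dots,p_N\})\le\varepsilon$. Its expected volume tends to one. For $x\in A$, choose a stencil with error at most $2\varepsilon$, with distinct indices $j_1(x),\dots,j_t(x)\le N$ and rational weights $\lambda_k(x)$. Taking the first one in a fixed enumeration makes this choice measurable.

For every $i>N$ with $p_i\in A$, give the tuple $T=(i,j_1(p_i),\dots,j_t(p_i))$ the weight $1/(n-N)$ and the function
$$K_T(y_0,\dots,y_t)=\mathbf 1\Big\{\Big|y_0-\sum_{k=1}^t\lambda_k(p_i)y_k\Big|\le\tau\Big\},\qquad \tau=2L\sqrt d\,\varepsilon.$$
If $p_i\notin A$, give the same weight to $(i,1,\dots,t)$ and put $K_T=0$. The true matching passes every test with $p_i\in A$, so $S(\pi^*)=1-o(1)$ w.h.p.

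Now fix the restriction of $\pi$ to $[N]$, for which there are at most $m^N$ choices. The set $A$ and the map
$$\psi(x)=\sum_k\lambda_k(x)\,q_{\pi(j_k(x))}$$
depend only on the points with labels in $U=[N]\cup\pi([N])$. Apply Lemma A.1 with $u=\lceil n/\log n\rceil$. The total failure probability is at most
$$m^N(Cn^{-c}\log n)^u\to0.$$
At most $2N$ pairs $(i,\pi(i))$ with $i>N$ meet $U$. So w.h.p. every matching $\pi$ passes at most $n\operatorname{acc}(\pi)+2N+3u$ tests. This proves part 1, and gives separation with $\delta=1/3$.

**Part 2.** Choose $E_t<E<\gamma$, and put $\varepsilon=h^E$ and $\rho=m^{-1/d}\log n$. Then $\rho/\varepsilon\le n^{-c}$.

Call $i$ *free* if $e_t(p_i;P\setminus\{p_i\})>\varepsilon$. If two points of $P$ are closer than $n^{-2}$, an event of probability $o(1)$, declare instead that no index is free. By Lemma A.2, the expected fraction of free indices tends to one along an infinite sequence of $n$.

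*Step 1: a multiscale system.* Let $\chi$ be smooth and supported in $(-1,1)^d$, with integer translates summing to one. The functions $\chi_{j,z}(x)=\chi(2^jx-z)$, $z\in\{0,\dots,2^j\}^d$, form a partition of unity on $\Omega$. At level $j=-1$ use the single function $1$. For $0\le j\le J:=\lceil3\log_2n\rceil$, the *atoms* of level $j$ are the nonzero functions
$$2^{-js}\chi_{j,z}(x)\,\chi_{j-1,z'}(x)\,(2^jx-z)^\beta,\qquad|\beta|\le\ell.$$
Their supports have bounded overlap. By scaling, a combination of atoms of one level with coefficients in $[-1,1]$ has norm $O(1)$.

We claim that if $\|f\|\le1$ and $A$ consists of $r$ points at mutual distances at least $n^{-2}$, then $f$ agrees on $A$ with a combination of atoms whose coefficients have $\ell^1$-norm $O(J)$.

Let $f_{j,z}$ be the Taylor polynomial of $f$ at $2^{-j}z$, taken to be zero at level $-1$. Put $f_j=\sum_z\chi_{j,z}f_{j,z}$. By Taylor's theorem,
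$$f_j-f_{j-1}=\sum_{z,z'}\chi_{j,z}\chi_{j-1,z'}(f_{j,z}-f_{j-1,z'})$$
is a combination of atoms of level $j$ with bounded coefficients, and $|f-f_J|\le C2^{-Js}$.

For each $p\in A$, add to $f_J$ the function
$$(f-f_J)(p)\sum_{z:\,\chi_{J,z}(p)\ne0}\chi_{J,z}.$$
It is a bounded combination of atoms of level $J$, it corrects the value at $p$, and it vanishes on the rest of $A$. Finally discard all atoms that vanish on $A$. Only $O(J)$ remain, which proves the claim.

*Step 2: a random deformation.* Enumerate the atoms as $\psi_a$ and put
$$\varphi_\zeta(x)=x+\frac{c_0}{J}\sum_a\zeta_a\psi_a(x),$$
with independent uniform $\zeta_a\in[-1,1]^d$. For small $c_0$, the perturbation has Lipschitz constant at most $1/2$, and its coordinates have norm at most $1/2$. So $\varphi_\zeta\in\Phi$, and its image lies in $[-3/2,3/2]^d$.

*Step 3: the wrong matching.* If $i$ is free, then $|p_i-p_j|\ge c\varepsilon$ for all $j\ne i$. Hence the balls $B(q_i,\rho)$ with $i$ free are disjoint, and they lie in $[-L,L]^d$.

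If such a ball contains an outlier, let $\pi'(i)$ be the label of the outlier closest to its center. In all other cases let $\pi'(i)=i$. This defines a matching. Put $\Delta_i=q_{\pi'(i)}-q_i$.

Since the outliers are uniform and the balls are disjoint, the law of $\Delta$ given $(P,\zeta)$ does not depend on $\zeta$. A ball contains no outlier with probability $o(1)$. So $\mathbb E[\operatorname{acc}(\pi')\mid\zeta]=o(1)$, uniformly in $\zeta$.

*Step 4: comparison of the scores.* Condition on $P$ and $\Delta$. By Step 3, $\zeta$ is still uniform. Fix a tuple $T$.

For each free $i\in T$, (1) gives a function of norm at most $1/\varepsilon$ that equals $1$ at $p_i$ and vanishes at the other points of $T$. For the remaining $i$ we have $\Delta_i=0$. Step 1 therefore yields a coefficient vector $v$, not depending on $\zeta$, with
$$\varphi_{\zeta+v}(p_i)=\varphi_\zeta(p_i)+\Delta_i\quad(i\in T),\qquad \|v\|_1\le CJ^2\rho/\varepsilon.$$
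The laws of $\zeta$ and $\zeta+v$ have total variation distance at most $\|v\|_1$. As $0\le K_T\le1$, the conditional expectations of $K_T$ under $\pi^*$ and $\pi'$ differ by at most this amount.

Averaging over $T$, $\Delta$ and $P$ gives $\mathbb E[S(\pi^*)-S(\pi')]\le n^{-c}$. Some fixed $\zeta$ satisfies the same inequality, which proves part 2.

If order $r$ separated at $\gamma$, then $S(\pi^*)-S(\pi')$ would be at least $\delta$ w.h.p. and at least $-1$ always. This contradicts the bound on its expectation. Hence $\gamma_r=E_{r-1}$. ∎

### A.3 Proof of Theorem 3.2

Here $t\le d$. Put
$$\kappa_j=1+\frac{d}{(d-j)\alpha},\qquad \Gamma=1+\alpha-\frac{\alpha}{\kappa_1\cdots\kappa_{t-1}}.$$
By Theorem 3.1 it suffices to show $E_t=\Gamma$. Translate $x$ to the origin.

For affinely independent points $x_1,\dots,x_j$, let $z_j$ be the point of their affine hull closest to $0$, and let $W_j$ be the direction space of this hull. Write $z_j=|z_j|u$ with a unit vector $u\perp W_j$. A further point decomposes as
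$$x_{j+1}=z_j+w+bu+v,\qquad w\in W_j,\quad v\perp W_j,\ v\perp u,\tag{3}$$
where $v$ ranges over a space of dimension $d-j$. Projecting $z_j$ onto the orthogonal complement of $bu+v$ gives
$$|z_{j+1}|=|z_j|\frac{|v|}{\sqrt{b^2+|v|^2}},\qquad |z_{j+1}-z_j|\le|z_j|.\tag{4}$$

**Lower bound.** Let $H=h\log n$. Define $y_1=1+\alpha-\Gamma$ and $y_{j+1}=\kappa_jy_j$, so that $y_t=\alpha$. Put
$$V_j=H^{\Gamma-\alpha+y_j},\qquad a_1=H,\qquad a_{j+1}=H^{1-y_j/\alpha}.$$
Then $H=V_1\ge\dots\ge V_t=H^\Gamma$ and $a_1\le\dots\le a_t=o(1)$. Moreover,
$$V_j\,a_{j+1}^\alpha=H^\Gamma,\qquad a_{j+1}^d\,(V_{j+1}/V_j)^{d-j}=H^d.\tag{5}$$

Split $P$ into $t$ batches of nearly equal size. From the first, choose $x_1$ with $|x_1|\le H$. From batch $j+1$, choose a point (3) with
$$a_{j+1}\le b\le2a_{j+1},\qquad |w|\le a_{j+1},\qquad |v|\le a_{j+1}V_{j+1}/V_j.$$
By (5), each of these regions has volume at least $cH^d$. They lie within distance $o(1)$ of $x$, and hence w.h.p. in $\Omega$. So all choices are possible w.h.p. By (4), $|z_j|\le V_j$ and $|x_j|\le5a_j$.

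Let $\|f\|\le1$ and write $f(y)=f(0)+\nabla f(0)\cdot y+R(y)$, where $|R(y)|\le C|y|^{1+\alpha}$. Let $I_j$ be the affine function on the hull of $x_1,\dots,x_j$ that interpolates $R$ at these points. We show by induction that
$$|I_j(z_j)|\le CH^\Gamma,\qquad|\nabla I_j|\le Ca_j^\alpha.\tag{6}$$
For $j=1$ this follows from $\Gamma\le1+\alpha$. The slope of $I_{j+1}$ in the new direction $bu+v$, which is orthogonal to $W_j$, is at most
$$\frac{|R(x_{j+1})|+|I_j(z_j+w)|}{a_{j+1}}\le C\,\frac{a_{j+1}^{1+\alpha}+H^\Gamma+a_j^\alpha a_{j+1}}{a_{j+1}}\le Ca_{j+1}^\alpha.$$
Here we used (5) and $V_j\le a_{j+1}$. By (4) and (5),
$$|I_{j+1}(z_{j+1})|\le|I_j(z_j)|+CV_ja_{j+1}^\alpha\le CH^\Gamma.$$
This proves (6).

Let $\lambda$ be the barycentric coordinates of $z_t$. Then
$$\sum_i\lambda_if(x_i)-f(0)=\nabla f(0)\cdot z_t+I_t(z_t)=O(H^\Gamma).$$
Hence $E_t\ge\Gamma$.

**Upper bound.** Take any $t$ sample points, ordered by increasing distance from $0$. Now let $a_i=|x_i|$, $V_i=|z_i|$ and $\theta_i=V_i/V_{i-1}$. Almost surely these numbers are positive. We first show that
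$$e(0;\{x_1,\dots,x_t\})\ge c\max\{V_1a_2^\alpha,\dots,V_{t-1}a_t^\alpha,\ V_t\}.\tag{7}$$

Let $g_i$ be the affine function with unit gradient that vanishes at $x_1,\dots,x_i$ and has $g_i(0)=V_i$. The function $g_t$ gives the last term.

If $s\le2$, the function $a_{i+1}^\alpha\,g_i(y)\,\omega(y/a_{i+1})$ vanishes at all $t$ points. It has bounded norm by scaling, since $V_i\le a_{i+1}$. This gives the other terms.

If $s>2$, then $t\le2$ and $\alpha=1$. For $t=2$, the remaining term $a_1a_2$ comes from the polynomial $\prod_{i=1}^2(a_i-y\cdot x_i/a_i)$. This proves (7).

Next fix $\eta>0$. We claim that w.h.p. all ordered tuples as above satisfy
$$\prod_{i=1}^ja_i^d\ \prod_{i=2}^j\theta_i^{\,d-i+1}\ge h^{dj+\eta}\qquad(1\le j\le t).\tag{8}$$
Given $x_1,\dots,x_{i-1}$, the conditions $|x_1|\le|x_i|\le a$ and $\theta_i\le\theta$ imply $|v|\le2a\theta$ by (4). So they confine $x_i$ to a set of volume at most $Ca^d\theta^{d-i+1}$.

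Round all $a_i$ and $\theta_i$ up to powers of two. The $j$-tuples with given rounded values have volume at most a constant times the rounded product in (8). The number of choices with product $2^{-k}$ is polynomial in $k$. Thus the expected number of violations is at most
$$Cn^jh^{dj+\eta}(\log n)^{2t}\to0,$$
which proves (8).

Suppose that $e_t(0;P)\le h^E$ w.h.p., and let $E'<E$. For a minimizing tuple, define $y_i$ by $V_i=h^{E'-\alpha+y_i}$, and put $y_0=1+\alpha-E'$. Then $a_1=h^{1+y_1-y_0}$. For large $n$, (7) gives
$$y_t\ge\alpha,\qquad a_i\le h^{1-y_{i-1}/\alpha}\quad(2\le i\le t).$$
Inserting this into (8) yields
$$d(y_1-y_0)+\sum_{i=2}^j\Big[(d-i+1)(y_i-y_{i-1})-\frac d\alpha y_{i-1}\Big]\le\eta,$$
that is,
$$(d-j+1)\,y_j\le dy_0+\eta+\Big(\frac d\alpha-1\Big)\sum_{i=1}^{j-1}y_i.$$
Since $d/\alpha\ge1$, induction bounds $y_j$ by the solution of the corresponding equalities, which is $(y_0+\eta/d)\kappa_1\cdots\kappa_{j-1}$.

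Now $y_t\ge\alpha$ gives $E'\le\Gamma+\eta/d$. Letting $E'\to E$ and $\eta\to0$ proves $E_t\le\Gamma$. ∎

### A.4 Proof of Theorem 3.3

By Theorem 3.1 we may work with $E_t$, and we already know that $E_t\le s$.

**Lower bounds.** Suppose $t\ge\binom{d+j-1}{d}$. Fix a unisolvent set of nodes for polynomials of degree less than $j$. The Lagrange weights for evaluation at $0$ stay bounded when each node moves in a small ball. Scale these balls by $H=h\log n$ and translate them by $x$. With high probability each contains a sample point.

The resulting stencil has error $O(H^{\min\{s,j\}})$ by Taylor's theorem, so $E_t\ge\min\{s,j\}$. Taking $j=\ell+1$ gives $E_t=s$ for $t\ge D$. The inequality $\binom{d+j-1}{d}\le j^d$ gives the lower bound in part 2.

**Strict inequality for $t<D$.** Translate $x$ to $0$. Put
$$B=\frac{2d\ell t^2}{s-\ell},\qquad\eta_k=B^{k-t-1},\qquad\rho_k=h^{1-\eta_k}\qquad(0\le k\le t+1).$$
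Since $t<D$, we can choose distinct nonconstant monomials $\mu_1,\dots,\mu_t$ of degree at most $\ell$. For $1\le j\le t$, the determinant $\Delta_j(y_1,\dots,y_j)=\det(\mu_a(y_b))_{a,b\le j}$ is a nonzero polynomial of degree at most $\ell t$.

With high probability, for all $j,k\le t$, any $j$ distinct sample points within distance $\rho_k$ of $0$ satisfy
$$|\Delta_j(x_1/\rho_k,\dots,x_j/\rho_k)|\ge h^{2d\ell t^2\eta_k}.\tag{9}$$
Indeed, by the Remez inequality the expected number of violations is at most
$$C(n\rho_k^d)^t\,h^{2dt\eta_k}=Ch^{dt\eta_k}\to0.$$

Let $A\subset P$ with $|A|\le t$. One of the $t+1$ annuli $\rho_k<|y|<\rho_{k+1}$ misses $A$. Let $x_1,\dots,x_j$ be the points of $A$ with $|x_i|\le\rho_k$.

Let $G(y)$ be the determinant of the values of $1,\mu_1,\dots,\mu_j$ at the points $y,x_1/\rho_k,\dots,x_j/\rho_k$. It has degree at most $\ell$ and bounded coefficients, and $|G(0)|$ obeys the lower bound (9). For $j=0$ we have $G=1$. The function
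$$f(y)=\rho_{k+1}^{\,s-\ell}\,\rho_k^{\,\ell}\;G(y/\rho_k)\,\omega(y/\rho_{k+1})$$
vanishes on $A$ and has bounded norm by scaling. Since $(s-\ell)\eta_{k+1}=2d\ell t^2\eta_k$,
$$|f(0)|\ge h^{s-\ell\eta_k}\ge h^{s-\eta_0}.$$
Hence $E_t\le s-\eta_0<s$, which completes part 1.

**Upper bound in part 2.** For $1\le u\le r$ put $k(u)=d\lceil u^{1/d}\rceil$. Let $v_u(p)$ be the vector of all monomials of degree at most $k(u)$, evaluated at $p$. It has more than $u$ entries. For a set $U$ of $u$ points, let $Z_U$ be the matrix with rows $v_u(p)$, $p\in U$. We write $\sigma_a$ for the $a$-th largest singular value.

*Step 1.* With high probability, all sets $U\subset P\cup\{x\}$ of size $u\le r$ satisfy
$$\sigma_a(Z_U)\ge n^{-5k(u)},\qquad a=\lceil3u/4\rceil.\tag{10}$$
Suppose that (10) fails. Choose $a-1$ rows spanning the largest volume, or a basis of the row space if the rank is smaller. By the Cauchy–Binet formula, every other row is within distance $Cn^{-5k(u)}$ of their span.

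Choose a polynomial of degree at most $k(u)$ with unit coefficient vector that vanishes at the chosen points and depends only on them. It is $O(n^{-5k(u)})$ at the other points, of which there are more than $u/4$. For fixed labels of $U$ and of the chosen points, this has probability $O(n^{-5u/4})$ by the Remez inequality. There are $O(n^u)$ choices of labels, which proves (10).

*Step 2.* Assume (10), and suppose that $e_t(x;P)\le\varepsilon:=n^{-66d^2r^{1/d}}$. Divide the relation in (1) by its largest coefficient, which has modulus at least one. We obtain weights $\lambda_p$ on at most $r$ points of $P\cup\{x\}$ with
$$\max_p|\lambda_p|=1,\qquad\Big|\sum_p\lambda_pf(p)\Big|\le\varepsilon\|f\|\quad\text{for all }f.$$
Starting from $\tau_0=1$, define
$$U_j=\{p:|\lambda_p|\ge\tau_j\},\qquad u_j=|U_j|,\qquad\tau_{j+1}=\tau_j\,n^{-11k(u_j)}.$$
We claim that, for large $n$, the inequality $\tau_{j+1}\ge\varepsilon$ implies $u_{j+1}\ge3u_j/2$.

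Write $u=u_j$ and consider
$$Y=\sum_{p\in U_j}\lambda_p\,v_u(p)v_u(p)^{\mathsf T}=Z_{U_j}^{\mathsf T}\operatorname{diag}(\lambda)Z_{U_j}.$$
For a matrix product with inner dimension $u$, one has $\sigma_{a+b-u}(XZ)\ge\sigma_a(X)\sigma_b(Z)$ whenever $a+b>u$. So (10) gives
$$\sigma_{\lceil u/2\rceil}(Y)\ge\tau_j\,n^{-10k(u)}.$$

On the other hand, the same sum taken over all $p$ has entries $O(\varepsilon)$. The points outside $U_{j+1}$ contribute $O(\tau_{j+1})$. Hence $Y$ is within $O(\tau_{j+1})$ of a matrix of rank at most $u_{j+1}-u$. Since $\tau_{j+1}=o(\tau_jn^{-10k(u)})$, this rank is at least $\lceil u/2\rceil$, which proves the claim.

*Step 3.* If $u_0,\dots,u_j$ grow by factors of at least $3/2$, then $u_j\le r$ implies
$$\sum_{i\le j}k(u_i)\le\frac{2d\,r^{1/d}}{1-(2/3)^{1/d}}\le6d^2r^{1/d}.$$
Thus $\tau_{j+1}\ge\varepsilon$, and by Step 2 the growth continues forever. This contradicts $u_j\le r$.

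Therefore $e_t(x;P)>\varepsilon=h^{66d^3r^{1/d}}$ w.h.p. ∎

### A.5 Proofs of Propositions 3.4 and 3.5

*Proposition 3.4.* Fix $\eta>0$ and partition $\Omega$ into cubes of side $a\asymp h/\log n$. In each cube take a translate of one smooth bump, supported in the cube and equal to one on a fraction $1-\eta$ of it. Let $\varphi$ be the identity plus these bumps, multiplied by independent uniform vectors in $[-\varepsilon,\varepsilon]^d$, where $\varepsilon=c_\eta a^s$. For small $c_\eta$ we have $\varphi\in\Phi$.

With probability at least $1-\eta-o(1)$, the point $p_i$ is alone in its cube and the bump equals one at $p_i$. Condition on such a set $P$, and reveal all $q_j$ with $j\le n$, $j\ne i$. Then $q_i$ is uniform in $p_i+[-\varepsilon,\varepsilon]^d$, so it is exchangeable with the outliers in this box.

The number of these outliers tends to infinity in probability, because $m\varepsilon^d\to\infty$. Hence $\mathbb P(\hat\pi(i)=i)\le\eta+o(1)$. Average over $i$ and let $\eta\to0$. ∎

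*Proposition 3.5.* Repeat the proof of Theorem 3.1, part 2, but call $i$ free if $p_i$ has no neighbor within distance $h/\log n$. The expected fraction of free indices tends to one. Step 3 remains valid, since $\rho=o(h/\log n)$.

Any tuple chosen independently of $P$ has mutual distances at least $1/\log n$ with probability $1-o(1)$. For such a tuple, scaled copies of $\omega$ allow Step 4 with $\varepsilon=c(\log n)^{-s}$. Hence $\mathbb E[S(\pi^*)-S(\pi')]\le o(1)$, which rules out separation as before. ∎

### A.6 Proof of Theorem 3.6

By Taylor's theorem, the true assignment of every group is accepted. Call a group *clean* if no other assignment of it is accepted.

*Step 1: accepted assignments are mostly correct.* The admissible polynomial maps have a $\tau$-net on $\Omega$ of size at most $n^{C_2}$, where $C_2=C_2(d,s,L)$. Apply Lemma A.1 to each cell and each element of the net, with $U=\emptyset$ and tolerance $2\sqrt d\,\tau$. For large $n$,
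$$C\,nmH^d\tau^d\le n^{-(s-\gamma)/2}.$$
Take $u=\lceil2(C_2+2)/(s-\gamma)\rceil$. A union bound shows that w.h.p. every accepted assignment has fewer than $3u$ wrong pairs. Set $r=3u+D$. Then every accepted assignment has at least $D$ correct pairs.

*Step 2: almost all groups are clean.* Consider two conditions on a group.

* (a) Any $D$ of its points are unisolvent for degree $\ell$, with Lebesgue constant at most $\log n$ on the cell.
* (b) For each of its points $p_i$, no $q_j$ with $j\ne i$ is within distance $\tau\log^2n$ of $q_i$.

Given the cells containing the points, the points of a group are independent and uniform in their cell. The Lebesgue constants are almost surely finite, with a law independent of $n$. So (a) has probability $1-o(1)$. Condition (b) fails at a given $i$ with probability at most $Cm\tau^d\log^{2d}n\to0$.

Suppose that (a) and (b) hold, and let $\psi$ certify an accepted assignment. Fix a Taylor polynomial of $\varphi$ at a point of the cell. By Step 1 it differs from $\psi$ by $O(\tau)$ at $D$ points of the group. By (a) it differs from $\psi$ by $O(\tau\log n)$ on the whole cell.

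Every pair $(i,j)$ of the assignment therefore has $|q_j-q_i|=O(\tau\log n)$, and (b) forces $j=i$. So the group is clean.

Only $O(n/\log n)$ points are left out of the groups. Hence w.h.p. the number $N$ of points outside clean groups is $o(n)$.

*Step 3: the first sweep.* Each update is a linear assignment problem with nonnegative weights. If $p_i$ lies in a clean group, the weight of $(i,j)$ is zero for $j\ne i$.

Call a clean group *intact* if every block has entry one at all its true pairs. Initially all clean groups are intact. For $p_i$ in an intact group, the weight of $(i,i)$ is positive.

An optimal assignment then matches $p_i$ to $q_i$, unless it gives $q_i$ to one of the $N$ exceptional points. Indeed, if $q_i$ is unused, moving $p_i$ to it increases the objective. If $q_i$ is used by another point of a clean group, exchanging the two targets increases the objective.

So each update destroys at most $N$ intact groups. After the first sweep, $g-o(n)$ groups are intact. Each contributes $1/g$, so $F\ge1-o(1)$.

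*Step 4: all later steps.* From now on all blocks lie in $M$, and $F$ cannot decrease. A group contributes at most $1/g$, since each of the $r!$ ways to distribute its points among the blocks determines one assignment.

For any fixed $b$, a clean group contributes at most $1/g$ times the fraction of its points that $\mathbf x^b$ matches correctly. As $rg=n-o(n)$,
$$1-o(1)\le F(\mathbf x^1,\dots,\mathbf x^r)\le\operatorname{acc}(\mathbf x^b)+o(1).\qquad∎$$

### A.7 Proof of Remark 3.7

The stencils in A.4 have bounded weights by construction. So do those in A.3. To see this, repeat the induction for (6) with arbitrary data bounded by one in place of $R$. It gives $|I_j(z_j)|\le C$ and $|\nabla I_j|\le C/H$, because $V_j\le H\le a_{j+1}$. Hence $\sum_i|\lambda_i|\le C$.

Let $\nu=n^{-\eta}m^{-1/d}$. In A.2, choose stencils with bounded weights and increase $\tau$ by $C\nu$. In Section 3.1, increase $\tau$ by $\nu$.

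The true matching still passes the tests. A test passed by displaced points is passed by their undisplaced positions with tolerance $O(\tau)$, and Lemma A.1 applies to those positions. Since $m\tau^d\le n^{-c}$ still holds, both proofs go through, with $u$ in A.6 chosen in terms of this $c$. ∎
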